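\documentclass[onefignum,onetabnum]{siamart190516}

\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]
\newcommand{\tr}{^{\sf T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\newsiamremark{remark}{Remark}

\title{Sharp worst-case rate of the Huang-Dai-Liu gradient method on quadratics under arbitrary switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The gradient method of Huang, Dai and Liu switches between long Barzilai-Borwein (BB) steps and short steps built from a stepsize with two dimensional quadratic termination. We determine its worst-case rate on strictly convex quadratics when the switching thresholds are arbitrary. Let $\kappa$ be the condition number and $\rho=(\kappa-1)/(\kappa+1)$. Every run converges with root factor at most $\sqrt{\rho}$. For every $\kappa>1$, this factor is attained in dimension four with thresholds of period four. Hence the method can need asymptotically twice as many iterations as the worst case of the steepest descent method or the plain BB method. For the dynamic threshold started below one, we find the exact order of the worst-case reduction in $N$ steps, for fixed $N$ and $\kappa\to1$; about a quarter of the steps can be lost when $N$ is large. Both examples remain valid for every stepsize that is computed from the same four BB stepsizes, does not exceed the long one, and gives the BB method two dimensional termination after any first step.
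\end{abstract}

\begin{keywords}
Barzilai-Borwein method, quadratic termination property, worst-case rate, lower bound, $R$-linear convergence
\end{keywords}

\begin{AMS}
90C20, 90C25, 65K05
\end{AMS}

\section{Introduction}\label{intro}

Let $f(x)=\frac12(x-x^*)\tr A(x-x^*)$, where $A\in\mathbb{R}^{n\times n}$ is symmetric positive definite with extreme eigenvalues $\lambda_1<\lambda_n$. A gradient method for minimizing $f$ is specified by the stepsizes $\alpha_k>0$ in
\begin{equation}\label{eqitr}
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k).
\end{equation}
Its asymptotic speed is measured by the root factor $\limsup_k\|g_k\|^{1/k}$, where $\|\cdot\|$ is the Euclidean norm. Throughout, we write
\[
\kappa=\frac{\lambda_n}{\lambda_1}\quad\mbox{and}\quad\rho=\frac{\kappa-1}{\kappa+1}.
\]
The steepest descent (SD) method has worst-case root factor $\rho$, see Akaike \cite{akaike}. Barzilai and Borwein \cite{bb} proposed two stepsizes which, for a quadratic, read
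\[
\alpha_k^{BB1}=\frac{g_{k-1}\tr g_{k-1}}{g_{k-1}\tr Ag_{k-1}}
\quad\mbox{and}\quad
\alpha_k^{BB2}=\frac{g_{k-1}\tr Ag_{k-1}}{g_{k-1}\tr A^2g_{k-1}}.
\]
Raydan \cite{raydan} proved that the Barzilai-Borwein (BB) method converges, and Dai and Liao \cite{dailiao} that it does so $R$-linearly. Li and Sun \cite{lisun} bounded its root factor by $1-1/\kappa$ and exhibited a run with factor $\rho$. Recently Yang and Yuan \cite{yangyuan} closed the gap by showing that the worst-case factor is exactly $\rho$. See also Li, Jiang and Hong \cite{ljh} for open sets of problems on which the convergence is not superlinear.

Another line of work, started by Yuan \cite{yuan} and Dai and Yuan \cite{daiyuan}, designs stepsizes that terminate on two dimensional quadratics. Huang, Dai and Liu \cite{hdl} found such a stepsize for the BB method, namely
\begin{equation}\label{snew}
\alpha_k^{new}=\frac{2}{\phi_k+\sqrt{\phi_k^2-4\psi_k}},
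\end{equation}
where
\[
\phi_k=\frac{\alpha_{k-1}^{BB1}\alpha_{k-1}^{BB2}-\alpha_k^{BB1}\alpha_k^{BB2}}
{\alpha_{k-1}^{BB2}\alpha_k^{BB2}(\alpha_{k-1}^{BB1}-\alpha_k^{BB1})},\qquad
\psi_k=\frac{\alpha_{k-1}^{BB2}-\alpha_k^{BB2}}
{\alpha_{k-1}^{BB2}\alpha_k^{BB2}(\alpha_{k-1}^{BB1}-\alpha_k^{BB1})}.
\]
It uses nothing but four BB stepsizes. Their method, which we call the HDL method, takes the SD stepsize at $k=1$, the stepsize $\alpha_2^{BB1}$ at $k=2$, and for $k\ge3$
\begin{equation}\label{method}
\alpha_k=\begin{cases}
\alpha_k^{short}:=\min\{\alpha_{k-1}^{BB2},\alpha_k^{BB2},\alpha_k^{new}\},&\mbox{if }\alpha_k^{BB2}/\alpha_k^{BB1}<\tau_k;\\
\alpha_k^{BB1},&\mbox{otherwise,}
\end{cases}
\end{equation}
with thresholds $\tau_k>0$. When $\alpha_{k-1}^{BB1}=\alpha_k^{BB1}$, the stepsize \eqref{snew} is undefined and we omit it from the minimum. Steps of the first kind in \eqref{method} are called \emph{short}. All other steps, including the first two, are called \emph{long}, and $\ell_N$ is the number of long steps among the first $N$. Two choices of thresholds are tested in \cite{hdl}: a constant one, and the dynamic one (cf.\ \cite{bzz})
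\begin{equation}\label{tauk}
\tau_{k+1}=\tau_k/\gamma\ \mbox{ after a short step},\qquad
\tau_{k+1}=\tau_k\gamma\ \mbox{ after a long step},
\end{equation}
with $\gamma>1$. In the experiments of \cite{hdl} the method is much faster than the BB method. Stepsizes with three dimensional termination have since been given in \cite{hdl3,xie}.

Much less is known about the rate of the HDL method. For $R$-linear convergence, \cite{hdl} refers to Property A of Dai \cite{dai2003}, and the later Property B of Li and Huang \cite{lihuang} yields the explicit factor $1-\lambda_1/M_1$. Both properties require a bound $1/\alpha_k\le M_1$. The sharp result of \cite{yangyuan} concerns delayed Rayleigh quotients, for which $1/\alpha_k\le\lambda_n$. As we shall see, no such bound holds for \eqref{method} in general.

In this paper, we find how far the convergence result of \cite{hdl} can be improved. For all thresholds, including constant and dynamic ones, the root factor is at most $\sqrt\rho$ (Theorem \ref{thupper}). For every $\kappa>1$, there are thresholds of period four and a four dimensional problem for which it equals $\sqrt\rho$ (Theorem \ref{thlower} and Corollary \ref{corsharp}). In this example every short step is the termination step $\alpha_k^{new}$, and these stepsizes have an arbitrarily small sum. More generally, we obtain the exact factor $\rho^{1-d}$ for any prescribed set of short steps with density $d$ and with no two members at distance two. So, along such a set, each termination step costs one full iteration in the worst case.

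We do not claim that the dynamic threshold attains $\sqrt\rho$. However, it does not remove the loss. If it starts below one, then for fixed $N$ and $\kappa\to1$ the worst-case reduction in $N$ steps has order $(\kappa-1)^{3N/4+O(1)}$, whereas the SD and BB methods achieve $(\kappa-1)^N$ (Theorem \ref{thdyn}). Moreover, the loss cannot be cured by a better formula in the same data. Among functions of the four BB stepsizes that do not exceed $\alpha_k^{BB1}$, termination after an arbitrary first step forces the value \eqref{snew} at all short steps of our examples (Theorem \ref{thunique}).

The rest of the paper has five sections. Section \ref{secmom} rewrites $\alpha_k^{new}$ in terms of moments and proves its uniqueness. Section \ref{secupper} gives the upper bound and Section \ref{seclower} the matching example. Section \ref{secdyn} treats the dynamic threshold, and Section \ref{secclu} discusses what remains open.

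\section{A moment form of the termination stepsize}\label{secmom}

In this section, we consider any gradient method \eqref{eqitr}. As in \cite{akaike}, we attach to $g_k\ne0$ the probability measure $\mu_k$ on the spectrum of $A$ with $\int\lambda^jd\mu_k=g_k\tr A^jg_k/\|g_k\|^2$. For a probability measure $\mu$, let
\[
a(\mu)=\int\lambda\,d\mu,\qquad b(\mu)=\int\lambda^2d\mu,\qquad Z(\mu,\alpha)=\int(1-\alpha\lambda)^2d\mu,
\]
and write $a_k=a(\mu_k)$, $b_k=b(\mu_k)$. Then $\alpha_k^{BB1}=1/a_{k-1}$, $\alpha_k^{BB2}=a_{k-1}/b_{k-1}$, and
\begin{equation}\label{update}
\|g_{k+1}\|^2=Z(\mu_k,\alpha_k)\|g_k\|^2,\qquad Z(\mu_k,\alpha_k)\,\mu_{k+1}=(1-\alpha_k\lambda)^2\mu_k.
\end{equation}

\subsection{Location of the stepsize}

The first lemma identifies $1/\alpha_k^{new}$ as a root of a polynomial. The comparison with the BB2 stepsizes in part (ii) is due to \cite{hdl}.

\begin{lemma}\label{lemroot}
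Let $k\ge3$ and $g_{k-1}\ne0$.
\begin{itemize}
\item[(i)] If $a_{k-2}\ne a_{k-1}$, then $Q_k(\lambda)=\lambda^2-\phi_k\lambda+\psi_k$ is the only monic quadratic with zero integral against both $\mu_{k-2}$ and $\mu_{k-1}$. It has real roots $\theta_k^-<\theta_k^+$, and $\alpha_k^{new}=1/\theta_k^+>0$.
\item[(ii)] If in addition $\theta_k^-\ge0$, then $\alpha_k^{short}=\alpha_k^{new}$.
\item[(iii)] If some monic quadratic has zero integral against both measures and $(a_{k-2},b_{k-2})\ne(a_{k-1},b_{k-1})$, then $a_{k-2}\ne a_{k-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
The polynomial $\lambda^2-\phi\lambda+\psi$ has zero integral against both measures if and only if $b_j=\phi a_j-\psi$ for $j=k-2,k-1$. This gives (iii). If $a_{k-2}\ne a_{k-1}$, the unique solution is
\[
\phi=\frac{b_{k-1}-b_{k-2}}{a_{k-1}-a_{k-2}},\qquad
\psi=\frac{a_{k-2}b_{k-1}-a_{k-1}b_{k-2}}{a_{k-1}-a_{k-2}},
\]
and substitution shows that these are $\phi_k$ and $\psi_k$. We have $Q_k(a_j)=a_j^2-b_j\le0$. The inequality is strict for $j=k-2$, since a point mass $\mu_{k-2}$ would give $\mu_{k-1}=\mu_{k-2}$. Hence the roots are real and distinct and $a_j\in[\theta_k^-,\theta_k^+]$, which proves (i). Finally, $b_j-\theta_k^+a_j=\theta_k^-(a_j-\theta_k^+)\le0$ when $\theta_k^-\ge0$, which proves (ii).
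\end{proof}

We also need a form of $Q_k$ that remains meaningful as $\alpha_{k-2}\to0$. Let $\mu$ be a probability measure with compact support, $\alpha\ge0$, and $v_\alpha(\lambda)=\lambda(2-\alpha\lambda)$. Suppose that
\[
\Delta(\mu,\alpha):=\Cov_\mu(\lambda,v_\alpha)\ne0.
\]
Then exactly one monic quadratic $Q=\lambda^2-\phi\lambda+\psi$ is orthogonal to $1$ and $v_\alpha$ in $L^2(\mu)$. Its coefficients are $\phi=\Cov_\mu(\lambda^2,v_\alpha)/\Delta(\mu,\alpha)$ and $\psi=\phi a(\mu)-b(\mu)$. Since $\mu$ is not a point mass, $Q(a(\mu))<0$, and the roots satisfy $\theta^-<a(\mu)<\theta^+$. We put $\Theta(\mu,\alpha)=\theta^+$. It is a smooth function of $\alpha$ and the first four moments of $\mu$ on the set where $\Delta\neq0$.

Because $(1-\alpha\lambda)^2=1-\alpha v_\alpha(\lambda)$, the relation \eqref{update} gives
\[
a_{k-1}-a_{k-2}=-\alpha_{k-2}\Delta(\mu_{k-2},\alpha_{k-2})/Z(\mu_{k-2},\alpha_{k-2}).
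\]
So $\alpha_k^{new}$ is defined exactly when $\Delta(\mu_{k-2},\alpha_{k-2})\ne0$, and then Lemma \ref{lemroot} yields
\begin{equation}\label{Theta}
\alpha_k^{new}=1/\Theta(\mu_{k-2},\alpha_{k-2}).
\end{equation}

\begin{lemma}\label{lemkey}
Suppose that $\Delta(\mu,\alpha)\ne0$ and $\max\supp\mu\le M$. If $\Theta(\mu,\alpha)>M$, then $\alpha(M+a(\mu))>2$.
\end{lemma}
\begin{proof}
The polynomial $Q$ is orthogonal to $v_\alpha(\lambda)-v_\alpha(\theta^-)$. That is,
\[
\int(\lambda-\theta^-)^2\,(\theta^+-\lambda)\,\bigl(2-\alpha(\lambda+\theta^-)\bigr)\,d\mu=0.
\]
Suppose that $\theta^+>M$ and $\alpha(M+a(\mu))\le2$. Since $\theta^-<a(\mu)$, the last two factors are positive on $\supp\mu$. Thus $\mu$ is the point mass at $\theta^-$, contrary to $\Delta\ne0$.
\end{proof}

Call a set of indices \emph{separated} if no two of its members differ by exactly two. Consecutive members are allowed.

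\begin{corollary}\label{corsep}
In any run of the HDL method, the indices $k$ with $\alpha_k<1/\lambda_n$ form a separated set of short steps.
\end{corollary}
\begin{proof}
The SD and BB stepsizes are at least $1/\lambda_n$. So $\alpha_k<1/\lambda_n$ implies that step $k$ is short and $\alpha_k=\alpha_k^{new}$. By \eqref{Theta} and Lemma \ref{lemkey}, $\alpha_{k-2}>2/(\lambda_n+a_{k-2})\ge1/\lambda_n$.
\end{proof}

\subsection{Uniqueness of the stepsize}

Consider a stepsize of the form
\[
\hat\alpha_k=\mathcal{A}\bigl(\alpha_{k-1}^{BB1},\alpha_{k-1}^{BB2},\alpha_k^{BB1},\alpha_k^{BB2}\bigr),\qquad 0<\hat\alpha_k\le\alpha_k^{BB1},
\]
where $\mathcal{A}$ is an arbitrary function. We call it \emph{terminating} if the following holds on every two dimensional problem, for every $x_1$ and $\alpha_1>0$. Whenever the BB1 method reaches an index $k\ge3$ with $\alpha_{k-1}^{BB1}\ne\alpha_k^{BB1}$, using $\hat\alpha_k$ at that index and BB1 stepsizes afterwards finds $x^*$ in finitely many steps. The stepsize \eqref{snew} is terminating \cite{hdl}.

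\begin{theorem}\label{thunique}
Let $\hat\alpha_k$ be terminating. Consider any gradient method in any dimension, and an index $k\ge3$ such that $a_{k-2}\ne a_{k-1}$, $\theta_k^->0$ and $g_{k-1}$ is not an eigenvector of $A$. Then $\hat\alpha_k=\alpha_k^{new}$.
\end{theorem}
\begin{proof}
Write $\theta^\pm=\theta_k^\pm$ and consider the Hessian $\mathrm{diag}\{\theta^-,\theta^+\}$. For $j=k-2,k-1$ we have $Q_k(a_j)<0$. So there is a probability measure $\tilde\mu_j$ on $\{\theta^-,\theta^+\}$ with two positive weights and mean $a_j$. Its second moment is $\phi_ka_j-\psi_k=b_j$. The function $(1-\alpha\theta^+)^2/(1-\alpha\theta^-)^2$ takes every positive value on $(1/\theta^+,1/\theta^-)$. Hence we can choose $\tilde g_1$ and $\alpha_1>0$ such that $\tilde g_1$ and $\tilde g_2$ have the measures $\tilde\mu_{k-2}$ and $\tilde\mu_{k-1}$.

At index $3$ of the resulting BB1 run, $\mathcal{A}$ returns the number $\hat\alpha_k$. A BB1 stepsize computed from a gradient with two nonzero components lies strictly between $1/\theta^+$ and $1/\theta^-$, and so it annihilates neither component. Termination therefore requires $\hat\alpha_k\in\{1/\theta^+,1/\theta^-\}$. The second value exceeds $1/a_{k-1}=\alpha_k^{BB1}$ and is excluded.
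\end{proof}

\begin{remark}\label{remritz}
The restriction to four numbers matters. If $\alpha_{k-2}$ is also known, then \eqref{update} determines the third moment of $\mu_{k-2}$ and hence $\Theta(\mu_{k-2},0)$. This is the larger Ritz value of $A$ on $\mathrm{span}\{g_{k-2},g_{k-1}\}$, as used by Fletcher \cite{fletcher}. It equals $\lambda_n$ in dimension two and never exceeds $\lambda_n$.
\end{remark}

\section{An upper bound for arbitrary switching}\label{secupper}

In this section, we show that at least half of the steps are, on average, as effective as a worst-case SD step. The passage to invariant measures and the inequality \eqref{amgm} are taken from the analysis of the BB method by Yang and Yuan \cite{yangyuan}. What is new is the use of Lemma \ref{lemkey} to control steps with $1/\alpha_k$ above the spectrum, and the treatment of limits concentrated at one eigenvalue, which short steps need not remove.

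\begin{theorem}\label{thupper}
For every $\kappa>1$ and $\eta>0$, there is a constant $C=C(\kappa,\eta)$ such that every run of the HDL method, with any thresholds and on a problem of any dimension with condition number $\kappa$, satisfies
\begin{equation}\label{upper}
\|g_{N+1}\|\le C\,e^{\eta N}\rho^{\max\{\ell_N,\,N/2\}}\|g_1\|
\end{equation}
whenever $g_N\ne0$. In particular, the root factor is at most $\sqrt\rho$.
\end{theorem}
\begin{proof}
By scaling, assume that the spectrum lies in $[1,\kappa]$, so that $0<\alpha_k\le1$. Let $\chi_k=1$ for a long step and $\chi_k=0$ for a short step. The state $z_k=(\mu_k,\alpha_k,\chi_k)$ belongs to the compact metrizable space
\[
K=\mathcal{P}([1,\kappa])\times[0,1]\times\{0,1\},
\]
where the probability measures carry the weak topology. The function $G(z)=\frac12\log Z(\mu,\alpha)$ takes values in $[-\infty,\log\kappa]$ and is upper semicontinuous.

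\emph{Step 1: relations that survive limits.} Let $\Gamma\subset K^3$ be the closure of the set of triples of consecutive states of all runs. Every $(z_0,z_1,z_2)\in\Gamma$ has the following properties.
\begin{itemize}
\item[(a)] $Z(\mu_0,\alpha_0)\mu_1=(1-\alpha_0\lambda)^2\mu_0$.
\item[(b)] $\alpha_2a(\mu_1)\le1$, with equality if $\chi_2=1$.
\item[(c)] If $\alpha_2<1/\kappa$, then $\alpha_0(\kappa+a(\mu_0))\ge2$.
\item[(d)] If $\mu_0$ is not a point mass, $\mu_0$ and $\mu_1$ are supported in $[1,M]$, and $\alpha_0<1/M$, then $\alpha_2\ge1/M$.
\end{itemize}
Properties (a) and (b) follow from \eqref{update} and \eqref{method} by continuity. In (c), the third stepsize of every nearby actual triple is below $1/\kappa$ and so is given by \eqref{Theta}. We apply Lemma \ref{lemkey} with $M=\kappa$ and pass to the limit. In (d), $v_{\alpha_0}$ is strictly increasing on $[1,M]$, so $\Delta(\mu_0,\alpha_0)>0$. Hence \eqref{Theta} applies to nearby actual triples, and in the limit
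\[
\alpha_2\ge\min\left\{\frac{a(\mu_0)}{b(\mu_0)},\ \frac{a(\mu_1)}{b(\mu_1)},\ \frac1{\Theta(\mu_0,\alpha_0)}\right\}.
\]
This covers long steps too, because $\alpha_k^{BB1}\ge\alpha_k^{BB2}$. The first two terms are at least $1/M$, and so is the third by Lemma \ref{lemkey}.

\emph{Step 2: a stationary process.} It suffices to prove \eqref{upper} with the exponent $\sum_{k\le N}J(z_k)$ for each of the functions $J=\chi$ and $J\equiv\frac12$. Suppose that this fails for one of them, and put $\tilde G=G-J\log\rho$. Then for each integer $j\geq1$ there are a run and an index $N_j$ with
\[
\sum_{k=1}^{N_j}\tilde G(z_k)\ge\eta N_j+j.
\]
Since $\tilde G$ is bounded above, $N_j\to\infty$. Extend $(z_1,\dots,z_{N_j})$ arbitrarily to a point of $K^{\mathbb{N}}$, and let $P_j$ be the average of the point masses at its shifts by $0,\dots,N_j-1$ places. A subsequence of $P_j$ converges weakly to a shift invariant probability measure $P$.

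From now on, $z_0,z_1,\dots$ denote the coordinates of $K^{\mathbb{N}}$. As $\Gamma$ is closed, all consecutive triples lie in $\Gamma$ almost surely. As $\tilde G$ is upper semicontinuous, $\Ex\tilde G(z_0)\ge\eta$. By the ergodic decomposition \cite{walters}, we may replace $P$ by an ergodic measure under which the triples still lie in $\Gamma$ and
\begin{equation}\label{contra}
\Ex G>(\Ex J)\log\rho.
\end{equation}
In particular, $G$ is integrable.

\emph{Step 3: the endpoints of the support.} Almost surely $Z(\mu_k,\alpha_k)>0$, so (a) gives $\supp\mu_{k+1}\subset\supp\mu_k$. The endpoints of these supports form monotone stationary sequences. They are therefore almost surely independent of $k$ and, by ergodicity, equal to constants $\xi_-\le\xi_+$. By (b) and stationarity, almost surely
\begin{equation}\label{range}
\alpha_0\le1/\xi_-,\qquad\mbox{and}\qquad\alpha_0\ge1/\xi_+\ \mbox{ if }\chi_0=1.
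\end{equation}
We claim that
\begin{equation}\label{endpoint}
\Ex G\le\Ex\log|1-\alpha_0\xi|\qquad\mbox{for }\xi\in\{\xi_-,\xi_+\}.
\end{equation}
Let $r>0$ and $U=(\xi-r,\xi+r)$. By (a),
\[
\mu_{k+1}(U)\le\mu_k(U)\,\bigl(|1-\alpha_k\xi|+r\bigr)^2e^{-2G(z_k)}.
\]
If $\Ex\log(|1-\alpha_0\xi|+r)<\Ex G$, Birkhoff's ergodic theorem gives $\mu_k(U)\to0$ almost surely. This is impossible, as $\mu_k(U)$ is positive and its law does not depend on $k$. Letting $r\downarrow0$ proves \eqref{endpoint}.

\emph{Step 4: the case $\xi_-<\xi_+$.} For $\alpha\in[1/\xi_+,1/\xi_-]$, concavity of the logarithm gives
\begin{equation}\label{amgm}
\frac{\xi_+\log|1-\alpha\xi_-|+\xi_-\log|1-\alpha\xi_+|}{\xi_++\xi_-}
\le\log\frac{\xi_+-\xi_-}{\xi_++\xi_-}\le\log\rho.
\end{equation}
For $0\le\alpha<1/\xi_+$, the left side is at most zero. So \eqref{range} and \eqref{endpoint} yield $\Ex G\le P(\alpha_0\ge1/\xi_+)\log\rho$. This probability is at least $\Ex\chi_0$ by \eqref{range}. It is also at least $\frac12$, because by (d) the equally likely events $\{\alpha_0<1/\xi_+\}$ and $\{\alpha_2<1/\xi_+\}$ are almost surely disjoint. This contradicts \eqref{contra}.

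\emph{Step 5: the case $\xi_-=\xi_+=\xi$.} Now $G(z_0)=\log(1-\alpha_0\xi)\le0$. By \eqref{range}, $\chi_0=1$ would give $G(z_0)=-\infty$. Thus $\Ex\chi_0=0$, and \eqref{contra} fails for $J=\chi$.

For $J\equiv\frac12$, let $B_k=\{\alpha_k<1/\kappa\}$ and $p=P(B_0)=P(B_2)$. On $B_2$, property (c) gives $\alpha_0\ge2/(\kappa+\xi)\geq1/\kappa$. So $B_0$ and $B_2$ are almost surely disjoint, and $1-\alpha_0\xi\le(\kappa-\xi)/(\kappa+\xi)\le\rho$ on $B_2$. Outside $B_0\cup B_2$ we have $1-\alpha_0\xi\le1-1/\kappa\le\sqrt\rho$. Therefore
\[
\Ex G\le p\log\rho+(1-2p)\tfrac12\log\rho=\tfrac12\log\rho,
\]
which again contradicts \eqref{contra}.
\end{proof}

\section{A four dimensional example attaining the bound}\label{seclower}

Corollary \ref{corsep} restricts very short steps to a separated set. We now show that any separated set can occur. We perturb the balanced two-eigenvalue run of the BB method \cite{lisun,yangyuan} by small components at two interior eigenvalues. They are tuned so that, across certain long steps, $a_k$ changes much less than $b_k$. This makes $\phi_k$ large and $\alpha_k^{new}$ small.

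\subsection{A criterion for very short steps}

Write the eigenvalues as $\lambda=1+\delta t$ with $\delta>0$. Let $\nu_k$ be the measure $\mu_k$ in the variable $t$, and let $m_k$ be its mean. We use two parametrizations of a step:
\begin{equation}\label{param}
1-\alpha\lambda=\frac{\delta\,(s-t)}{1+\delta s}\ \mbox{ if }\alpha=\frac1{1+\delta s},\qquad
1-\alpha\lambda=\frac{\delta\,(1-ut)}{u+\delta}\ \mbox{ if }\alpha=\frac{u}{u+\delta}.
\end{equation}
The first step has $s=m_1$, and a long step $k\ge2$ has $s=m_{k-1}$. Define
\[
\Phi_u(\nu)=\frac{\int t(1-ut)\,d\nu}{\int(1-ut)\,d\nu}.
\]

\begin{lemma}\label{lemcrit}
Let $u>0$ satisfy $ut<1$ on the spectrum. Suppose that $\Phi_u(\nu_{k-2})=\Phi_u(\nu_{k-1})$ and $\int t^2d\nu_{k-2}\ne\int t^2d\nu_{k-1}$. Then $\alpha_k^{new}$ is defined, $\theta_k^->0$, and
\[
\alpha_k^{short}=\alpha_k^{new}=u/(u+\delta).
\]
\end{lemma}
\begin{proof}
Let $y$ be the common value of $\Phi_u$. Then $(t-y)(t-1/u)$ has zero integral against both measures. Since $y$ is a weighted mean of spectral values of $t$, the roots in the variable $\lambda$ satisfy $0<1+\delta y<1+\delta/u$. Now apply Lemma \ref{lemroot}.
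\end{proof}

\subsection{The linearized system}

Fix a separated set $\cS\subset\{3,4,\dots\}$, which will be the set of short steps. Let $k_1=1<k_2=2<k_3<\cdots$ be the positive integers outside $\cS$. For $\varepsilon>0$, put
\[
q=\frac1{100},\qquad\varepsilon_k=\varepsilon\,q^{\#\{i:\ k_i<k\}}.
\]
As $\cS$ contains no three consecutive integers, $\sum_k\varepsilon_k\le4\varepsilon$. Consider the following system in the unknowns $(m_k)_{k\ge1}$:
\begin{equation}\label{linear}
\begin{aligned}
m_{k+1}-m_k+2m_{k-1}&=F_k\qquad(k\ge2,\ k\notin\cS),\\
m_{k-1}-m_{k-2}&=F_k\qquad(k\in\cS).
\end{aligned}
\end{equation}

\begin{lemma}\label{lemlin}
If $|F_k|\le B\varepsilon_k$ for all $k\ge2$, then \eqref{linear} has a unique solution with $\sup_k|m_k|/\varepsilon_k<\infty$. It satisfies $|m_k|\le C_0B\varepsilon_k$ with an absolute constant $C_0$. It is linear in $F$ and, for fixed $B$, continuous in $F$ in the product topology.

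The solution $\bar m$ for $F_k=\varepsilon_k$ $(k\notin\cS)$ and $F_k=0$ $(k\in\cS)$ satisfies
\begin{equation}\label{signs}
0<\bar m_1+\bar m_2\le\varepsilon/10,\qquad\bar m_k-\bar m_{k+1}\ge2\varepsilon_k/5\quad(k\in\cS).
\end{equation}
\end{lemma}
\begin{proof}
For $i\ge2$, let $E_i=\varepsilon_{k_i}=\varepsilon q^{i-1}$, $r_i=k_{i+1}-k_i-1\in\{0,1,2\}$ and $y_i=m_{k_i-1}$. The blocks $I_i=\{k_i-1,\dots,k_{i+1}-2\}$ partition the positive integers, and $qE_i\le\varepsilon_j\le E_i/q$ for $j\in I_i$. The equations with $k\in\cS$ say precisely that
\[
m_j=y_i+\sum_{k=k_i+1}^{j+1}F_k\qquad(j\in I_i).
\]
After this substitution, the equation with $k=k_i$ becomes
\[
\begin{aligned}
y_i+y_{i+1}&=\tilde F_i&&\mbox{if }r_i=1,\\
2y_i-y_{i+1}+y_{i+2}&=\tilde F_i&&\mbox{if }r_i=r_{i+1}=0,\\
2y_i&=\tilde F_i&&\mbox{otherwise.}
\end{aligned}
\]
Here $\tilde F_i$ differs from $F_{k_i}$ by at most one term $\pm F_k$ with $k\in\cS\cap\{k_i+1,k_i+2\}$, so $|\tilde F_i|\le2BE_i$. Thus $y_i=\beta_i\tilde F_i+(Ly)_i$, where $\beta_i\in\{\frac12,1\}$ and the linear operator $L$ has norm at most $q$ for the norm $\sup_i|y_i|/E_i$. The Neumann series gives existence, uniqueness and the bound. It converges uniformly in $F$, and each coordinate of each term involves finitely many $F_k$. This gives continuity.

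For $\bar m$ we have $\tilde F_i=E_i$ and $\bar m_j=y_i$ on $I_i$. Hence $|y_i-\beta_iE_i|\le E_i/99$, and $0.48E_i\le y_i\le1.02E_i$. Since $\bar m_1=y_2$ and $\bar m_2\in\{y_2,y_3\}$, the first part of \eqref{signs} follows. If $k\in\cS$, then $k+2\notin\cS$, say $k+2=k_{i+1}$. So $k\in I_i$, $k+1\in I_{i+1}$ and $\varepsilon_k\le E_i$. Therefore $\bar m_k-\bar m_{k+1}=y_i-y_{i+1}\ge2\varepsilon_k/5$.
\end{proof}

\subsection{The exact run}

We now correct the linear solution to an exact run by a fixed point argument.

\begin{theorem}\label{thlower}
Let $\kappa>1$, $\eta\in(0,1)$ and $0<\tau^-<1/(1+\rho^2)<\tau^+$. Let $\cS\subset\{3,4,\dots\}$ be separated, and set $\tau_k=\tau^+$ for $k\in\cS$ and $\tau_k=\tau^-$ otherwise. Then there are a four dimensional problem with condition number $\kappa$ and a starting point for which the short steps of the HDL method are exactly those in $\cS$,
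\[
\alpha_k=\alpha_k^{new}\quad(k\in\cS),\qquad\sum_{k\in\cS}\alpha_k\le\frac{\eta}{\lambda_n},
\]
and
\begin{equation}\label{lower}
(1-\eta)\rho^{\ell_N}\le\frac{\|g_{N+1}\|}{\|g_1\|}\le(1+\eta)\rho^{\ell_N}\qquad\mbox{for all }N\ge1.
\end{equation}
\end{theorem}
\begin{proof}
Take $\delta=\rho$, and let $A$ be diagonal with entries $1+\rho t$ for
\[
t\in\{-1,\ t_*,\ t',\ 1\},\qquad t_*=-\tfrac1{10},\qquad t'=\sqrt\varepsilon,
\]
where $\varepsilon$ is sufficiently small. Its condition number is $\kappa$, and $t_*^2=q$. Constants in $O(\cdot)$ will depend at most on $\kappa$.

\emph{Step 1: the unknowns.} Put $\bar u_k=(\bar m_k-\bar m_{k+1})/2$ for $k\in\cS$ and $\bar\omega=\varepsilon-\bar m_1-\bar m_2$. Let $\mathcal{K}$ be the set of all $X=((m_k)_{k\ge1},(u_k)_{k\in\cS},\omega)$ with
\[
|m_k-\bar m_k|\le\varepsilon_k/10,\qquad|u_k-\bar u_k|\le\varepsilon_k/10,\qquad|\omega-\bar\omega|\le\varepsilon/10.
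\]
This set is convex, and compact in the product topology. By \eqref{signs}, $u_k>0$ and $\omega>0$ on $\mathcal{K}$. Given $X\in\mathcal{K}$, let $s_1=m_1$ and $s_k=m_{k-1}$ for $k\ge2$, and define
\[
p_k(t)=s_k-t\quad(k\notin\cS),\qquad p_k(t)=1-u_kt\quad(k\in\cS).
\]
Notice that $m_k$, $s_k$ and $u_k$ are all $O(\varepsilon_k)$.

Let $\nu_k$ be the measure on the four points with total mass one, mean $m_k$, and masses $w_k$ at $t_*$ and $w_k'$ at $t'$. These masses are defined recursively by
\begin{gather*}
w_1=\frac{\varepsilon}{|t_*|(1-t_*^2)},\qquad w_1'=\frac{\omega}{t'(1-t'^2)},\\
w_{k+1}=\frac{p_k(t_*)^2}{D_k}\,w_k,\qquad w_{k+1}'=\frac{p_k(t')^2}{D_k}\,w_k',\qquad D_k=\int p_k^2\,d\nu_k.
\end{gather*}
With $e_k=\int(1-t^2)d\nu_k$ and $h_k=\int t(1-t^2)d\nu_k$, we have
\[
D_k=\begin{cases}1-e_k-2s_km_k+s_k^2,&k\notin\cS;\\ 1-2u_km_k+u_k^2(1-e_k),&k\in\cS.\end{cases}
\]

\emph{Step 2: estimates.} Clearly $w_1'$, $e_1$ and $D_1-1$ are $O(\sqrt\varepsilon)$. We claim that, uniformly on $\mathcal{K}$ and for $k\ge2$,
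\begin{equation}\label{est}
w_k=(1+O(\sqrt\varepsilon))\,w_1\frac{\varepsilon_k}{\varepsilon},\qquad w_k'=O(\sqrt\varepsilon)\,w_k,\qquad |e_k|+|D_k-1|=O(\varepsilon_k).
\end{equation}
Suppose inductively that $0\le w_j'\le w_j\le2w_1\varepsilon_j/\varepsilon$ for $2\le j<k$. Then $e_j$ and $D_j-1$ are $O(\varepsilon_j)$ for these $j$. Moreover, $p_j(t_*)^2=(1+O(\varepsilon_j))\varepsilon_{j+1}/\varepsilon_j$ for every $j$. Since $\sum_j\varepsilon_j\le4\varepsilon$, multiplication gives the estimate for $w_k$. Next, $w_1'/w_1=O(\varepsilon^{-1/2})$ and $p_1(t')^2=O(\varepsilon)$, so $w_2'/w_2=O(\sqrt\varepsilon)$. This ratio never increases, because $|p_j(t')|\le|p_j(t_*)|$ for every $j$. For small $\varepsilon$ the induction hypothesis thus holds at $k$, and \eqref{est} follows.

The masses at $\pm1$ are then $\frac12+O(\sqrt\varepsilon)$, so each $\nu_k$ is a probability measure. Also,
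\[
h_1=\omega-\varepsilon,\qquad h_k=-\varepsilon_k+O(\sqrt\varepsilon\,\varepsilon_k)\quad(k\ge2).
\]

\emph{Step 3: the fixed point.} Let $m_k^+$ be the mean of $p_k^2\nu_k/D_k$. Since $\int t^3d\nu_k=m_k-h_k$,
\[
D_km_k^+=\begin{cases}m_k-h_k-2s_k(1-e_k)+s_k^2m_k,&k\notin\cS;\\ m_k-2u_k(1-e_k)+u_k^2(m_k-h_k),&k\in\cS.\end{cases}
\]
Furthermore, $\Phi_u(\nu_j)=(m_j-u+ue_j)/(1-um_j)$. Define the remainders $R_k$ and $R_k'$ by
\begin{align*}
m_1^+&=-m_1+\varepsilon-\omega+R_1,\\
m_k^+&=m_k-2m_{k-1}+\varepsilon_k+R_k&&(k\ge2,\ k\notin\cS),\\
m_k^+&=m_k-2u_k+R_k&&(k\in\cS),\\
\Phi_{u_k}(\nu_{k-1})-\Phi_{u_k}(\nu_{k-2})&=m_{k-1}-m_{k-2}-R_k'&&(k\in\cS).
\end{align*}
By Step 2, they are $O(\sqrt\varepsilon\,\varepsilon_k)$. Each is a continuous function of finitely many coordinates of $X$.

Let $\hat m$ solve \eqref{linear} with $F_k=\varepsilon_k+R_k$ for $k\notin\cS$ and $F_k=R_k'$ for $k\in\cS$. Put
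\[
\hat u_k=\tfrac12(\hat m_k-\hat m_{k+1}+R_k),\qquad\hat\omega=\varepsilon-\hat m_1-\hat m_2+R_1.
\]
By Lemma \ref{lemlin}, $\hat m_k-\bar m_k$ and $\hat u_k-\bar u_k$ are $O(\sqrt\varepsilon\,\varepsilon_k)$, and $\hat\omega-\bar\omega=O(\varepsilon^{3/2})$. Hence, for small $\varepsilon$, the map $X\mapsto(\hat m,\hat u,\hat\omega)$ sends $\mathcal{K}$ continuously into itself. By the Schauder-Tychonoff theorem it has a fixed point. At that point,
\[
m_k^+=m_{k+1}\quad(k\ge1),\qquad\Phi_{u_k}(\nu_{k-1})=\Phi_{u_k}(\nu_{k-2})\quad(k\in\cS).
\]
The measures $\nu_{k+1}$ and $p_k^2\nu_k/D_k$ have the same total mass, mean and interior masses, so they are equal.

\emph{Step 4: identification with a run.} Choose $x_1$ such that $g_1$ has the measure $\nu_1$. Suppose that $g_1,\dots,g_k$ have the measures $\nu_1,\dots,\nu_k$. For $k\ge3$,
\[
\frac{\alpha_k^{BB2}}{\alpha_k^{BB1}}=\frac{(1+\rho m_{k-1})^2}{1+2\rho m_{k-1}+\rho^2(1-e_{k-1})}=\frac1{1+\rho^2}+O(\sqrt\varepsilon),
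\]
so step $k$ is short exactly when $k\in\cS$. If $k\notin\cS$, then $\alpha_k=1/(1+\rho s_k)$. If $k\in\cS$, then $k-2\notin\cS$. Step $k-2$ therefore multiplies both interior masses by at most $2q$, and $e_{k-1}<e_{k-2}$. Lemma \ref{lemcrit} gives $\alpha_k=\alpha_k^{new}=u_k/(u_k+\rho)$. In both cases $g_{k+1}$ has the measure $\nu_{k+1}$, by \eqref{param}.

Finally, $\sum_{k\in\cS}\alpha_k=O(\varepsilon)$ and
\[
\frac{\|g_{k+1}\|}{\|g_k\|}=\frac{\rho\sqrt{D_k}}{1+\rho s_k}\quad(k\notin\cS),\qquad
\frac{\|g_{k+1}\|}{\|g_k\|}=\frac{\sqrt{D_k}}{1+u_k/\rho}\quad(k\in\cS).
\]
By \eqref{est}, the product of the first $N$ ratios is $(1+O(\sqrt\varepsilon))\rho^{\ell_N}$, uniformly in $N$. This proves \eqref{lower}.
\end{proof}

\begin{corollary}\label{corsharp}
Let $\kappa>1$, and consider all problems with condition number $\kappa$ and all starting points.
\begin{itemize}
\item[(i)] The largest root factor of the HDL method over all threshold sequences is $\sqrt\rho$. It is attained in dimension four with thresholds in $(0,1)$ of period four.
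\item[(ii)] If the short steps are prescribed to form a separated set of density $d$, the largest root factor is $\rho^{1-d}$. In particular, it is $\rho^{1-1/m}$ when every $m$-th step is short and $m\ge3$.
\end{itemize}
\end{corollary}
\begin{proof}
Combine Theorems \ref{thupper} and \ref{thlower}. For (i), use $\cS=\{3,4,7,8,11,12,\dots\}$.
\end{proof}

\begin{remark}
The extremal schedule alternates two long steps with two termination steps, in the manner of the Dai-Yuan method \cite{daiyuan}. For every $\kappa>2$ it is produced by $\tau^-=0.2$ and $\tau^+=0.9$. Along this run $\inf_k\alpha_k=0$, so the properties in \cite{dai2003,lihuang} do not hold. Since $\sqrt\rho>1-1/\kappa$, even the bound of \cite{lisun} does not extend to \eqref{method} with general thresholds.
\end{remark}

\begin{remark}
The point $t'$ serves only to match the SD stepsize at $k=1$. If $\alpha_1$ may be chosen freely, dimension three suffices. Delete $t'$, replace the unknown $\omega$ by $s_1$, and determine $s_1$ from $m_2=m_1-2s_1+\varepsilon+R_1$. The rest of the proof is unchanged.
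\end{remark}

\section{The dynamic threshold}\label{secdyn}

In this section, we consider the rule \eqref{tauk}, applied from $k=3$ on with $\tau_3\in(0,1)$ and $\gamma>1$. This includes the initial value $0.2$ and the factor $1.02$ used in \cite{hdl}. Let $k_0$ be the first index with $\tau_3\gamma^{k_0-3}\ge1$. For $N\ge k_0$, define
\[
\cT=\{k_0,k_0+4,k_0+8,\dots\}\cap[1,N],\qquad\iota_N=\#\cT=\left\lfloor\frac{N-k_0}4\right\rfloor+1.
\]
Let $W_N(\kappa)$ be the supremum of $\|g_{N+1}\|/\|g_1\|$ over all problems with condition number $\kappa$ and all starting points, with $g_{N+1}=0$ after termination. To bound it from below, we choose the moments of $\nu_1$ in the order in which the method sees them, in the spirit of a resisting oracle \cite{ny}.

\begin{theorem}\label{thdyn}
Let $\tau_3\in(0,1)$, $\gamma>1$ and $N\ge k_0$. There are $c>0$ and $\kappa_0>1$, depending on $N$, $\tau_3$ and $\gamma$, such that
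\[
c\,(\kappa-1)^{N-\iota_N}\le W_N(\kappa)\le(\kappa-1)^{N-\iota_N}\qquad\mbox{for }1<\kappa\le\kappa_0.
\]
The lower bound is achieved in dimension $2N+3$.
\end{theorem}
\begin{proof}
\emph{Step 1: the schedule and the upper bound.} Put $\hat\tau=\tau_3\gamma^{k_0-4}<1$, and assume that $\kappa\le2$ and $1-\rho^2\ge\hat\tau$. By the Kantorovich inequality, $\alpha_k^{BB2}/\alpha_k^{BB1}\ge1-\rho^2$. So step $k$ is long if $\tau_k\le\hat\tau$. If $\tau_k=\gamma\hat\tau\ge1$, a long step is possible only when $g_{k-1}$ is an eigenvector, and it then gives $g_{k+1}=0$. Hence, in every run with $g_{N+1}\ne0$, the short steps up to $N$ are $k_0,k_0+2,k_0+4,\dots$.

By Corollary \ref{corsep}, at most $\iota_N$ of them have $\alpha_k<1/\lambda_n$, and those do not increase the gradient norm. Every other stepsize lies in $[1/\lambda_n,1/\lambda_1]$ and multiplies the norm by at most $\kappa-1\le1$. This proves the upper bound.

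\emph{Step 2: an auxiliary recursion.} Let $\nu_1$ be a probability measure on the real line with $n=2N+3$ atoms. For $\delta$ near zero and $k\le N$, let $\nu_{k+1}$ be the normalization of $p_k^2\nu_k$, where
\[
p_k(t)=1-\delta t\quad(k\in\cT),\qquad p_k(t)=s_k-t\quad(k\notin\cT).
\]
If $k-2\in\cT$, then $s_k$ is the larger root of the monic quadratic orthogonal to $1$ and $t(2-\delta t)$ in $L^2(\nu_{k-2})$. For the other $k\notin\cT$, we set $s_1=m_1$ and $s_k=m_{k-1}$, where $m_j$ is the mean of $\nu_j$. Each step removes at most one atom, so every $\nu_k$ has positive variance. The formulas preceding \eqref{Theta} show that the recursion is well defined at $\delta=0$, and is smooth in $\delta$ and the weights of $\nu_1$ nearby. We want to solve
\begin{equation}\label{Hk}
H_k:=\Phi_\delta(\nu_{k-1})-\Phi_\delta(\nu_{k-2})=0\qquad(k\in\cT).
\end{equation}

\emph{Step 3: a solution for $\delta=0$.} Let $c_j=\int t^jd\nu_1$ and $d_k=\#\{1\le j<k:\ j\notin\cT\}$. For $\delta=0$, the measure $\nu_k$ is the normalization of $\pi_{d_k}^2\nu_1$, where $\pi_d$ is the monic polynomial whose roots are the first $d$ numbers $s_j$, $j\notin\cT$.

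By induction, $s_k$ depends only on $c_1,\dots,c_{2d_k+1}$, and so $\pi_d$ depends only on $c_1,\dots,c_{2d-1}$. This is clear when $s_k$ is a mean. If $k-2\in\cT$, then $s_k$ depends on three moments of $\nu_{k-2}$, hence on the $c_j$ with $j\le2d_{k-2}+3$. Here $d_{k-2}=d_k-1$, because $k-1\notin\cT$.

Let $k\in\cT$ and $d=d_{k-1}=d_{k-2}+1$. Distinct indices $k$ give distinct values of $d$. We have
\begin{equation}\label{triangular}
H_k=m_{k-1}-m_{k-2}=\frac{c_{2d+1}}{\int\pi_d^2\,d\nu_1}+\mbox{a function of }c_1,\dots,c_{2d},
\end{equation}
and the denominator also depends only on $c_1,\dots,c_{2d}$. Similarly, $\int t^2d\nu_{k-1}-\int t^2d\nu_{k-2}$ depends only on $c_1,\dots,c_{2d+2}$, and is affine in $c_{2d+2}$ with positive slope. All these formulas make sense for any finite sequence of moments whose Hankel matrix is positive definite.

Starting from $c_0=1$, we choose the pairs $(c_{2d+1},c_{2d+2})$ for $d=0,\dots,n-1$ in turn. If $d=d_{k-1}$ for some $k\in\cT$, choose $c_{2d+1}$ so that $H_k=0$; otherwise put $c_{2d+1}=0$. Then take $c_{2d+2}$ so large that $(c_{i+j})_{0\le i,j\le d+1}$ is positive definite and, in the first case,
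\begin{equation}\label{second}
\int t^2d\nu_{k-1}>\int t^2d\nu_{k-2}.
\end{equation}
By Gauss quadrature for a positive definite moment functional \cite[Chapter I]{chihara}, there is a measure $\nu_1$ with $n$ distinct real atoms $t_1<\dots<t_n$, positive weights, and the moments $c_0,\dots,c_{2n-1}$.

\emph{Step 4: small $\delta>0$.} Keep the atoms fixed. Since the Vandermonde matrix is invertible, $c_1,\dots,c_{n-1}$ are local coordinates for the weights. By \eqref{triangular}, the Jacobian of $(H_k)_{k\in\cT}$ with respect to $(c_{2d_{k-1}+1})_{k\in\cT}$ at $\delta=0$ is triangular with positive diagonal. The implicit function theorem gives positive weights, continuous in $\delta$, for which \eqref{Hk} and \eqref{second} hold for all small $\delta$.

Let $A=\mathrm{diag}\{1+\delta t_1,\dots,1+\delta t_n\}$, and let $g_1$ have the measure $\nu_1$. We check by induction that the method generates the measures $\nu_k$. None of them is a point mass, so the schedule is the one in Step 1. Long steps agree with the recursion by \eqref{param}. For $k\in\cT$, Lemma \ref{lemcrit} with $u=\delta$ gives $\alpha_k=\frac12$, as required. Suppose that $k-2\in\cT$. The quadratic defining $s_k$ has zero integral against $\nu_{k-2}$ and $\nu_{k-1}$, since $(1-\delta t)^2=1-\delta t(2-\delta t)$. The means of these measures differ, since $\Cov_{\nu_{k-2}}(t,t(2-\delta t))>0$. Both roots stay bounded as $\delta\to0$, so they are positive in the variable $\lambda$. Lemma \ref{lemroot} gives $\alpha_k=\alpha_k^{new}=1/(1+\delta s_k)$, as required.

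By \eqref{param}, the quantity $\delta^{-(N-\iota_N)}\|g_{N+1}\|/\|g_1\|$ tends, as $\delta\to0$, to
\[
2^{-\iota_N}\Bigl(\int\pi_{N-\iota_N}^2\,d\nu_1\Bigr)^{1/2}>0,
\]
where $\nu_1$ is the measure of Step 3. The condition number of $A$ is continuous in $\delta$ and equals $1+(t_n-t_1)\delta+O(\delta^2)$. The lower bound follows.
\end{proof}

\begin{remark}
The SD and BB methods satisfy $\|g_{k+1}\|\le(\kappa-1)\|g_k\|$. So they meet the relative tolerance $(\kappa-1)^{N-\iota_N+1}$ within $N-\iota_N+1=3N/4+O(1)$ steps. When $\kappa$ is close enough to one, the HDL method with the dynamic threshold needs more than $N$ steps on the above problem.
\end{remark}

\begin{corollary}\label{corany}
Theorem \ref{thlower} and the lower bound of Theorem \ref{thdyn} remain true if $\alpha_k^{new}$ in \eqref{method} is replaced by any terminating stepsize $\hat\alpha_k$ in the sense of Section \ref{secmom}.
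\end{corollary}
\begin{proof}
At every short step of both constructions, $a_{k-2}\ne a_{k-1}$, $\theta_k^->0$, and $g_{k-1}$ is not an eigenvector. By Theorem \ref{thunique}, the runs are unchanged.
\end{proof}

\section{Conclusion and discussion}\label{secclu}

We have shown that the worst-case root factor of the HDL method on quadratics, over all threshold sequences, is $\sqrt{(\kappa-1)/(\kappa+1)}$. Thus its $R$-linear convergence can be sharpened to half the speed guaranteed for the SD and BB methods, and no further without restricting the thresholds. The reason is that four BB stepsizes from a higher dimensional problem can coincide with those of a two dimensional problem with a huge eigenvalue. Any terminating stepsize built from these numbers and bounded by $\alpha_k^{BB1}$ must then be tiny. One additional number is enough to keep the stepsize above $1/\lambda_n$, see Remark \ref{remritz}.

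Our examples use specially tuned starting points, and they do not conflict with the good average performance reported in \cite{hdl}. For the constant and dynamic thresholds, the upper bound $\sqrt\rho$ holds, but we have not determined the exact root factor. In particular, Theorem \ref{thdyn} concerns a fixed number of steps with $\kappa$ near one. Whether either of these rules can have root factor above $\rho$ for a fixed $\kappa$ is not settled here.

\end{document}
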